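# The limit p → d of Perron ℓ^p-eigenvectors: expansion, exact rates and extrapolation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Perron $\ell^p$-eigenvector of a nonnegative, possibly reducible tensor with $d$ modes and no zero slice in its first mode, as $p$ decreases to $d$. In the first part we prove that, up to an exponentially small error, this vector is a convergent power series in two variables built from the Lambert function of $(d-1)/(p-d)$. We identify the $H$-eigenvector to which it converges and determine all the possible rates of convergence. The error is $O(p-d)$ exactly when an explicit rational index vanishes. Otherwise it can be as large as $1/|\log(p-d)|$, already in dimension three. In the second part we construct a linear extrapolation scheme that does not depend on the tensor. In exact arithmetic, it recovers the limit from exponents $p\ge d+(d-1)\varepsilon$ with error $O(e^{-c/\sqrt\varepsilon})$, where the constants depend on the tensor.

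**AMS** 15A69, 15A18, 15B48, 41A60, 65B05, 90C40

## 1 Introduction

The Perron–Frobenius theory of a nonnegative tensor with $d$ modes changes character at the exponent $p=d$. For $p>d$ the $\ell^p$-eigenvalue problem is governed by a contraction, and a tensor without zero slices has exactly one positive eigenvector $\mathbf x(p)$ [11]. For $p=d$, the case of $H$-eigenvectors, a reducible tensor can have many positive eigenvectors or none.

Cipolla, Redivo-Zaglia and Tudisco [4] proposed to exploit this difference by approximating an $H$-eigenvector with $\mathbf x(p)$, for $p$ slightly larger than $d$. They proved that $\mathbf x(p)$ is continuous on $(d,\infty)$, and on one reducible example they observed convergence to the positive $H$-eigenvector at the rate $O(p-d)$. Their estimate degenerates as $p\downarrow d$. It thus leaves open the question that we answer here: *which $H$-eigenvector does this procedure select, and how fast?*

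The results we know of at $p=d$ concern other aspects. Hu, Huang and Qi [12] compute the spectral radius by splitting the tensor into weakly irreducible parts. Hu and Qi [13] characterize the tensors that have a positive $H$-eigenvector, and Lins [14] proves linear convergence of shifted iterations for them.

Friedland and Gaubert [8] showed that the $H$-eigenvalue problem is an ergodic control problem with entropic rewards. In that language $p-d$ plays the role of a discount rate. The o-minimality argument of Bolte, Gaubert and Vigeral [2] then yields the existence of $\lim\mathbf x(p)$, which we do not claim as new. It gives neither the limit nor a rate, because the underlying structure is not polynomially bounded. Cannarsa, Gaubert, Mendico and Quincampoix [3] characterize the leading term of the discounted value in great generality, but $\lim\mathbf x(p)$ depends on the bounded term. Complete expansions are classical for finite Markov decision processes, where they are Laurent series [15], and for finite stochastic games, where they are Puiseux series [1]. We will see that neither form is valid for tensors.

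In Section 2 we attach to the tensor two vectors $\chi$ and $\alpha$, which give the exponential and the polynomial order of the entries of $\mathbf x(p)$. In Section 3 we prove a convergent expansion of $\mathbf x(p)$ and identify its limit. In particular, the behavior observed in [4] is proved for every tensor that has a positive $H$-eigenvector. In Section 4 we list the possible rates of convergence and show that all of them occur when $d\ge3$. Finally, in Section 5, we use the expansion to accelerate the convergence.

## 2 Perron ℓ^p-eigenvectors and blocks of a tensor

Let $\mathbf T\ge0$ be a square tensor of dimension $n$ with $d\ge2$ modes. Put $m=d-1$, $V=\{1,\dots,n\}$ and
$$T_i(\mathbf x)=\sum_{i_2,\dots,i_d}\mathbf T_{i\,i_2\dots i_d}\,x_{i_2}\cdots x_{i_d}.$$
An $\ell^p$-eigenpair is a solution of $T_i(\mathbf x)=\lambda|x_i|^{p-2}x_i$, $i\in V$, with $\|\mathbf x\|_p=1$. For $p=d$ we speak of $H$-eigenpairs, and $\rho(\mathbf T)$ denotes the largest modulus of an $H$-eigenvalue.

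**Throughout we assume $T(\mathbf 1)>0$.** This causes no loss for the Perron vectors of [4]. In general the supports of $T^k(\mathbf 1)$ decrease to a set $V_\infty$, and the vector considered there is that of the principal subtensor on $V_\infty$, padded with zeros.

We call *terms* the monomials that occur in the polynomials $T_i$, and we write
$$T_i(\mathbf x)=\sum_{a\in A_i}c_a\prod_jx_j^{mP_{aj}},\qquad c_a>0 .$$
The sets $A_i$ are regarded as disjoint, and $i(a)=i$ for $a\in A_i$. Each $P_a$ is a probability row vector with entries in $\frac1m\mathbb Z$. For $p>d$ we use the variables
$$\varepsilon=\frac{p-d}{m},\qquad t=W(1/\varepsilon),\qquad \tau=\frac1t,\qquad \delta=e^{-t}=\varepsilon t,$$
where $W$ is the Lambert function [5], so that $te^t=1/\varepsilon$. As $p\downarrow d$,
$$\tau\sim\frac1{\log(1/\varepsilon)},\qquad\delta\sim\varepsilon\log(1/\varepsilon).$$
Constants in $O(\cdot)$ may depend on $\mathbf T$.

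Positive eigenpairs correspond to positive solutions of $T_i(\mathbf y)=y_i^{p-1}$ through
$$\mathbf x=\mathbf y/\|\mathbf y\|_p,\qquad\lambda=\|\mathbf y\|_p^{\,p-d}.$$
With $u=m\log\mathbf y$, these equations read
$$u_i=\frac1{1+\varepsilon}\log\sum_{a\in A_i}c_ae^{P_au},\qquad i\in V. \tag{1}$$
The right-hand side is a contraction with ratio $1/(1+\varepsilon)$ in the maximum norm. Hence (1) has exactly one solution, which gives the Perron pair $(\lambda(p),\mathbf x(p))$.

### 2.1 Blocks and exits

The graph of a tensor has an arc $i(a)\to j$ whenever $P_{aj}>0$. The tensor is *weakly irreducible* if this graph is strongly connected. We need the following result.

**Theorem 1** ([9]). *A nonzero weakly irreducible nonnegative tensor has a positive $H$-eigenvector, unique up to scaling. Its eigenvalue is the spectral radius, and it is positive.*

If two intersecting sets have nonzero weakly irreducible principal subtensors, then so does their union. The maximal sets with this property are therefore disjoint.

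**Definition 1.** These maximal sets are the *blocks* of $\mathbf T$. The *cells* are the blocks together with the singletons that lie in no block. A term $a$ with $i(a)$ in the cell $K$ is *internal* if $\operatorname{supp}P_a\subseteq K$, and is an *exit* of $K$ otherwise.

A cell that is not a block has no internal term. Blocks are the maximal end components of de Alfaro [7]. The next two lemmas are standard in dynamic programming [7, 18], and we include their short proofs.

**Lemma 1.** *Let $\mathcal S$ be a nonempty family of cells, and choose an exit $a(K)$ of each $K\in\mathcal S$. Then some $P_{a(K)}$ is not supported in $\bigcup\mathcal S$.*

*Proof.* Suppose otherwise, and draw an arc $K\to K'$ when $P_{a(K)}$ gives positive mass to $K'$. Take a strongly connected component of this graph that no arc leaves. It has at least two cells, because the $a(K)$ are exits. The internal terms and the chosen exits make the principal subtensor on the union of these cells weakly irreducible. This contradicts the maximality of blocks. ∎

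**Lemma 2.** *Assign to each cell $K$ a nonempty finite set of functions of $\phi\in\mathbb R^n$, each of which is either constant or of the form $r+P_a\phi$, with $a$ an exit of $K$. There is exactly one vector $\phi$, constant on cells, whose value $\phi_K$ on each cell is the maximum of the functions assigned to $K$.*

*Proof.* Selecting one function per cell gives an affine map $\phi\mapsto r+R\phi$ on vectors indexed by cells, with $R$ substochastic. By Lemma 1, $R$ has no closed stochastic class, so $(I-R)^{-1}=\sum_kR^k\ge I$.

Take a selection whose fixed point has the largest sum of entries. If at this fixed point another function gave a larger value in some cell, switching to it would increase that sum. So the fixed point is a solution. If $\phi,\phi'$ are solutions and $(r,R)$ attains the maxima at $\phi$, then $\phi-\phi'\le R(\phi-\phi')$. Hence $\phi\le\phi'$, and equality follows by symmetry. ∎

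For a block $C$, let $\rho_C$ be the spectral radius of its principal subtensor. Theorem 1 gives $h\in\mathbb R^C$ such that
$$\sum_{a\in A_i\text{ internal}}c_ae^{P_ah-h_i}=\rho_C,\qquad i\in C. \tag{2}$$
The matrix with entries
$$Q^C_{ij}=\rho_C^{-1}\sum_{a\in A_i\text{ internal}}c_ae^{P_ah-h_i}P_{aj}$$
is stochastic and irreducible. Let $\pi^C=(\pi_i)_{i\in C}$ be its stationary distribution. We normalize $h$ by $\sum_{i\in C}\pi_ih_i=0$, and we set $h_i=0$ outside the blocks.

### 2.2 The exponents χ and α

By Lemma 2 there is a unique vector $\chi$, constant on cells, such that
$$\chi_K=\max\big(\{P_a\chi: a\text{ an exit of }K\}\cup\{\log\rho_K\}\big), \tag{3}$$
where $\log\rho_K$ is omitted if $K$ is not a block. Every term satisfies $P_a\chi\le\chi_{i(a)}$. We call the term *neutral* if equality holds. Internal terms are neutral.

**Definition 2.** A block $C$ is *critical* if $\log\rho_C=\chi_C$. A critical block is *resonant* if it has a neutral exit, and *terminal* otherwise. All the other cells, and their indices, are *free*.

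By (3), every free cell has a neutral exit. So Lemma 2 gives a unique vector $\alpha$, constant on cells, with
$$\alpha_K=\begin{cases}0&K\text{ terminal},\\ 1+\max_aP_a\alpha&K\text{ resonant},\\ \max_aP_a\alpha&K\text{ free},\end{cases} \tag{4}$$
where $a$ runs over the neutral exits of $K$. A neutral exit that attains the maximum is called *tight*.

Choose a tight exit of each nonterminal cell, and let $R$ be the resulting substochastic matrix on the nonterminal cells. On these cells $\alpha=(I-R)^{-1}r$, where $r$ is the indicator of the resonant blocks. Hence $\alpha\ge0$, and $\alpha_C\ge1$ on resonant blocks.

Set $N=\det(m(I-R))$, with $N=1$ if all cells are terminal. Lemma 1 shows that some cell is terminal, so $R$ has at most $n-1$ rows. Moreover $\det(I-R)=\exp(-\sum_k\operatorname{tr}R^k/k)\le1$. Since $mR$ has integer entries, Cramer's rule gives
$$N\in\mathbb Z,\qquad1\le N\le m^{n-1},\qquad N\alpha/m\in\mathbb Z^n. \tag{5}$$

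**Definition 3.** Put $\chi^*=\max_i\chi_i$ and $V^*=\{i:\chi_i=\chi^*\}$. The *index* of $\mathbf T$ is the rational number $\nu=\max_{i\in V^*}\alpha_i$.

Neutral terms of indices in $V^*$ are supported in $V^*$. Thus $\nu>0$ if and only if $V^*$ contains a resonant block. For a matrix, $\nu+1$ is the length of the longest chain of basic classes, which by Rothblum's theorem [16] is the size of the largest Jordan block of the Perron root. For tensors $\nu$ need not be an integer. For example, $T=(x_1^2+x_2x_3,\ x_2^2+x_3^2,\ x_3^2)$ has $\chi=0$ and $\alpha=(3/2,1,0)$.

## 3 The Perron ℓ^p-eigenvector near p = d

We first describe the equations that determine the limit, and then prove the expansion.

### 3.1 The limiting equations

Put $b_a=c_ae^{-\chi_{i(a)}}$. For a free index $i$, let $B_i$ be the set of terms in $A_i$ that are internal or tight. For a resonant block $C$, let $B_C$ be the set of its tight exits. All these sets are nonempty.

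Consider vectors $\xi$ with one entry $\xi_i$ for each free index and one entry $\xi_C$ for each critical block. Define $w(\xi)\in\mathbb R^n$ by $w_i=\xi_i$ for free $i$, and $w_i=h_i+\xi_C$ for $i$ in a critical block $C$. Let
$$\begin{aligned}G_i(\xi)&=\log\sum_{a\in B_i}b_ae^{P_aw(\xi)}&&i\text{ free},\\ G_C(\xi)&=\log\Big(\frac1{\alpha_C}\sum_{a\in B_C}\pi_{i(a)}b_ae^{P_aw(\xi)-h_{i(a)}}\Big)&&C\text{ resonant},\\ G_C(\xi)&=0&&C\text{ terminal}.\end{aligned}$$

**Lemma 3.** *The map $G$ has a unique fixed point $\xi^*$, and $I-G'(\xi^*)$ is invertible.*

*Proof.* The components of $G$ are convex and nondecreasing. The matrix $G'(\xi)$ is substochastic, its terminal rows vanish, and its zero pattern does not depend on $\xi$.

Consider the coordinates from which no terminal coordinate can be reached in the graph of $G'(\xi)$. The internal terms connect each free block strongly, so these coordinates make up a family of nonterminal cells. All tight exits of these cells are supported in their union, so the family is empty by Lemma 1. Hence $G'(\xi)$ has spectral radius less than one, and $(I-G'(\xi))^{-1}\ge0$.

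By Lemma 2 there is a vector $\phi$, constant on cells and zero on terminal blocks, such that $\phi_K\ge1+P_a\phi$ for every tight exit $a$ of $K$. Choose $\bar\xi$ with $w(\bar\xi)=h+\Lambda\phi$. As $\Lambda\to\infty$, each tight exit contributes $O(e^{-\Lambda})$ to the corresponding component of $\exp(G(\bar\xi)-\bar\xi)$. At an index of a free block $C$, the internal terms contribute $\rho_Ce^{-\chi_C}<1$, by (2). So $G(\bar\xi)\le\bar\xi$ for large $\Lambda$.

The iterates $G^k(\bar\xi)$ then decrease, and each satisfies $\xi\ge G(\xi)\ge G(0)+G'(0)\xi$. They are therefore bounded below by $(I-G'(0))^{-1}G(0)$, and they converge to a fixed point. If $\xi,\xi'$ are fixed points, convexity gives $\xi-\xi'\ge G'(\xi')(\xi-\xi')$. Hence $\xi\ge\xi'$, and equality follows by symmetry. ∎

We write $w^*=w(\xi^*)$ and $S=\{i\in V^*:\alpha_i=\nu\}$, and we set
$$\kappa_i=e^{w_i^*/m}\Big(\sum_{j\in S}e^{dw_j^*/m}\Big)^{-1/d},\qquad x_i^*=\begin{cases}\kappa_i&i\in S,\\0&i\notin S.\end{cases}$$

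### 3.2 Convergence analysis

Our main result is the following.

**Theorem 2.** *Let $\mathbf T\ge0$ with $T(\mathbf 1)>0$. There are $c>0$ and maps $\Omega,X$, analytic in a neighborhood of $(0,0)\in\mathbb C^2$, with $\Omega(0,0)=w^*$ and $X(0,0)=\mathbf x^*$, such that as $p\downarrow d$*
$$u=\frac\chi\varepsilon+t\,\alpha+\Omega(\delta^{1/N},\tau)+O(e^{-c/\varepsilon}), \tag{6}$$
$$\mathbf x(p)=X(\delta^{1/N},\tau)+O(e^{-c/\varepsilon}). \tag{7}$$
*Moreover:*

1. *$\mathbf x^*$ is an $H$-eigenvector with eigenvalue $\rho(\mathbf T)=e^{\chi^*}$;*
2. *$x_i(p)=(\kappa_i+O(\tau))\,e^{-(\chi^*-\chi_i)/(p-d)}\,\delta^{(\nu-\alpha_i)/m}$ for every $i$;*
3. *$\lambda(p)=\rho(\mathbf T)\,(1+\nu\delta+O(\varepsilon))$.*

*Proof.* **Change of variables.** Put $u=\chi/\varepsilon+t\alpha+w$ and $\gamma_a=\alpha_{i(a)}-P_a\alpha$. Since $\varepsilon t=\delta=e^{-t}$, equation (1) becomes
$$e^{\delta\alpha_i+\varepsilon w_i}=\sum_{a\in A_i\text{ neutral}}b_a\delta^{\gamma_a}e^{P_aw-w_i}+\varepsilon\sum_{a\in A_i\text{ not neutral}}b_a\zeta_ae^{P_aw-w_i}, \tag{8}$$
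where
$$\zeta_a=\varepsilon^{-1}\delta^{\gamma_a}e^{-(\chi_{i(a)}-P_a\chi)/\varepsilon}=O(e^{-c/\varepsilon}).$$
By (5), $N\gamma_a\in\mathbb Z$. Internal terms have $\gamma_a=0$. By (4), neutral exits of free cells have $\gamma_a\ge0$, and neutral exits of resonant blocks have $\gamma_a\ge1$. In both cases equality holds exactly for the tight exits.

We now regard $s$, $\tau$ and the $\zeta_a$ as independent parameters, with
$$\delta=s^N,\qquad\varepsilon=s^N\tau.$$
Then (8) is analytic in all its variables.

**Removing the degeneracy.** At the origin of the parameters, the equations (8) of a critical block do not change when a constant is added to $w$ on that block. To remove this degeneracy, let $\eta_C=\delta$ if $C$ is resonant and $\eta_C=\varepsilon$ if $C$ is terminal. Let $Z_C=\{z\in\mathbb R^C:\pi^Cz=0\}$. We look for a solution of the form
$$w_i=\xi_i\quad(i\text{ free}),\qquad w_i=h_i+\xi_C+\eta_Cz_i\quad(i\in C\text{ critical}),$$
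with $z^C=(z_i)_{i\in C}\in Z_C$. There are $n$ scalar unknowns in $(\xi,z)$.

For $i$ in a critical block $C$, we subtract $1$ from both sides of (8) and divide by $\eta_C$. The resulting equation is still analytic, for the following reasons.

- The left side is $(e^{\eta_C\mu}-1)/\eta_C$, where $\mu=\alpha_C+\tau w_i$ if $C$ is resonant and $\mu=w_i$ if $C$ is terminal.
- By (2) and criticality, the internal terms together with $-1$ give $\sum_ab_ae^{P_ah-h_i}\big(e^{\eta_C(P_az-z_i)}-1\big)/\eta_C$.
- Neutral exits occur only if $C$ is resonant, and they carry the factor $s^{N(\gamma_a-1)}$.
- The remaining terms carry the factor $\tau\zeta_a$ or $\zeta_a$.

We keep (8) unchanged at the free indices, and we denote the whole system by $(\Sigma)$.

**Solving at the origin.** For $s=\tau=0$ and $\zeta=0$ we have $w=w(\xi)$, and $(\Sigma)$ reads
$$\begin{aligned}1&=e^{G_i(\xi)-\xi_i}&&i\text{ free},\\ \alpha_C&=\big((Q^C-I)z^C\big)_i+\sum_{a\in B_C\cap A_i}b_ae^{P_aw-w_i}&&i\in C\text{ resonant},\\ h_i+\xi_C&=\big((Q^C-I)z^C\big)_i&&i\in C\text{ terminal}.\end{aligned}$$
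Split the equations of each critical block according to $\mathbb R^C=\mathbb R\mathbf 1\oplus Z_C$. The first component is the average with respect to $\pi^C$. It reads $\alpha_C=\alpha_Ce^{G_C(\xi)-\xi_C}$ if $C$ is resonant, and $\xi_C=0$ if $C$ is terminal. Together with the free equations, this is the system $\xi=G(\xi)$.

The second component expresses $(Q^C-I)z^C$ as a function of $\xi$. Since $Q^C$ is irreducible, $Q^C-I$ is a bijection of $Z_C$. So there is a solution $(\xi^*,z^*)$. The Jacobian with respect to $(\xi,z)$ at this solution is block triangular. Up to nonzero row factors, its diagonal blocks are $I-G'(\xi^*)$ and the maps $(Q^C-I)|_{Z_C}$. It is invertible by Lemma 3.

The implicit function theorem now gives a solution $w=\widehat\Omega(s,\tau,\zeta)$ that is analytic near the origin and real for real parameters. The actual values of the parameters tend to zero with $\varepsilon$. For small $\varepsilon$ we have thus constructed a solution of (1), and (1) has only one solution. This proves (6), with $\Omega(s,\tau)=\widehat\Omega(s,\tau,0)$.

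**Normalization.** Let $\tilde{\mathbf y}=e^{-\chi^*/(p-d)}\delta^{\nu/m}\mathbf y$, so that
$$\tilde y_i=e^{-(\chi^*-\chi_i)/(p-d)}\,\delta^{(\nu-\alpha_i)/m}\,e^{w_i/m}. \tag{9}$$
The entries outside $V^*$ are $O(e^{-c/\varepsilon})$, after decreasing $c$ if necessary. For $i\in V^*$, the number $k_i=N(\nu-\alpha_i)/m$ is a nonnegative integer. Using $\delta^\varepsilon=e^{-\delta}$ we get
$$\tilde y_i=s^{k_i}e^{w_i/m},\qquad\tilde y_i^{\,p}=s^{dk_i}\exp\big(-(\nu-\alpha_i)s^N+pw_i/m\big),\qquad p=d+ms^N\tau .$$
With $w$ replaced by $\Omega$, these functions are analytic in $(s,\tau)$. At the origin, $\sum_{i\in V^*}\tilde y_i^{\,p}$ equals $\sum_{i\in S}e^{dw_i^*/m}>0$. Dividing $\tilde{\mathbf y}$ by its norm gives (7). Since $s=o(\tau)$, formula (9) gives point 2.

Finally,
$$\lambda(p)=\|\mathbf y\|_p^{m\varepsilon}=\exp\big(\chi^*+\nu\delta+m\varepsilon\log\|\tilde{\mathbf y}\|_p\big)=e^{\chi^*}(1+\nu\delta+O(\varepsilon)).$$
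Passing to the limit in the eigenvalue equation shows that $(e^{\chi^*},\mathbf x^*)$ is an $H$-eigenpair. Let $(\mu,\mathbf v)$ be any $H$-eigenpair, and let $i$ maximize $|v_i|/y_i$. Then
$$|\mu|\le T_i(\mathbf y)/y_i^m=e^{\varepsilon u_i}\le e^{\chi^*}+o(1).$$
Hence $\rho(\mathbf T)=e^{\chi^*}$, which completes points 1 and 3. ∎

**Remark 1.** Up to a factor $1+\varepsilon$ in the unknown, (1) is the Bellman equation of an entropy-regularized Markov decision process with discount factor $1/(1+\varepsilon)$. The proof of (6) applies to arbitrary probability vectors $P_a$. The solution of (2) is then provided by [10], and the finitely many positive powers of $\delta$ in $(\Sigma)$ are treated as separate parameters. So for every finite process of this kind, the expansion has a term $\alpha\,W(1/\varepsilon)$ between the pole and the bounded part. This term is nonzero exactly when there is a resonant block, and it has no counterpart in [1, 15].

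### 3.3 Positive H-eigenvectors

We can now settle the situation considered in [4].

**Corollary 1.** *Let $\mathbf T\ge0$ with $T(\mathbf 1)>0$. The following are equivalent:*

- *(a) $\mathbf T$ has a positive $H$-eigenvector;*
- *(b) $\chi$ is constant and $\alpha=0$;*
- *(c) $\mathbf x^*>0$.*

*In this case $\mathbf x(p)$ extends analytically to a neighborhood of $p=d$. Its limit $\mathbf x^*$ is the only positive $H$-eigenvector of unit norm for which $\sum_{i\in C}\pi_i\log x_i$ takes the same value on all terminal blocks $C$.*

*Proof.* The implications (b) ⇒ (c) ⇒ (a) follow from Theorem 2. Let $(\mu,\mathbf x)$ be a positive $H$-eigenpair, and put $v=m\log\mathbf x$. The vector $v+\varepsilon^{-1}(\log\mu)\mathbf 1$ satisfies (1) with a residual of at most $\varepsilon\|v\|_\infty/(1+\varepsilon)$. By the contraction property it lies within $\|v\|_\infty$ of $u$. Comparison with (6) gives $\chi=(\log\mu)\mathbf 1$ and $\alpha=0$, which is (b).

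Under (b), all terms are neutral, all $\gamma_a$ vanish, and no block is resonant. So $(\Sigma)$ involves only the parameter $\varepsilon$, and its solution is analytic at $\varepsilon=0$.

Terminal blocks now have no exits. By Theorem 1, a positive $H$-eigenvector therefore has the form $m\log\mathbf x=w(\xi)$, with $\xi_C=m\sum_{i\in C}\pi_i\log x_i$. Its equations at the free indices are $\xi_i=G_i(\xi)$. If the $\xi_C$ coincide, we can rescale $\mathbf x$ so that they vanish, and then $\xi=\xi^*$ by Lemma 3. Conversely, $\mathbf x^*$ is proportional to $e^{w(\xi^*)/m}$, so it has the stated property. ∎

Criterion (b) is a reformulation of the existence criterion of Hu and Qi [13]. The selection rule is of the same kind as the one given by Mather measures in weak KAM theory [6].

**Remark 2.** If $\mathbf T$ is symmetric, its blocks are the connected components of its graph. All of them are terminal, so $\nu=0$. The matrix $Q^C$ is reversible, with $\pi_i=e^{dh_i/m}/Y_C$ and $Y_C=\sum_{i\in C}e^{dh_i/m}$. The normalization $\pi^Ch=0$ says that $\log Y_C$ is the Shannon entropy of $\pi^C$. Thus the probability vector $((x_i^*)^d)_i$ is carried by the components of maximal spectral radius, and it gives each of them a mass proportional to the exponential of that entropy.

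## 4 Rate of convergence

Let
$$\mathcal R=\big\{(\beta,k):\ \beta\in\mathbb Q\cap[0,1),\ k\in\{0,1,2,\dots\},\ (\beta,k)\ne(0,0)\big\}\cup\{(1,0)\}.$$

**Theorem 3.** *Let $\mathbf T\ge0$ with $T(\mathbf 1)>0$, and let $p\downarrow d$.*

1. *If $\nu=0$ and $|V^*|=1$, then $\mathbf x(p)-\mathbf x^*=O(e^{-c/(p-d)})$ for some $c>0$.*
2. *If $\nu=0$ and $|V^*|>1$, then $\mathbf x(p)-\mathbf x^*=(p-d)\mathbf v+O((p-d)^2)$ for some $\mathbf v\ne0$.*
3. *If $\nu>0$, there are $(\beta,k)\in\mathcal R$, with $N\beta\in\mathbb Z$, and $\mathbf v\ne0$ such that*
$$\mathbf x(p)-\mathbf x^*=(p-d)^\beta\,|\log(p-d)|^{\beta-k}\,(\mathbf v+o(1)).$$

*In particular, the error is $O(p-d)$ if and only if $\nu=0$.*

*Proof.* Let $\nu=0$. Then $\alpha$ vanishes on $V^*$, and $V^*$ contains no resonant block. Neutral terms of indices in $V^*$ are supported in $V^*$. Hence, at $\zeta=0$, the equations of $(\Sigma)$ indexed by $V^*$ involve only the unknowns attached to $V^*$ and the parameter $\varepsilon$. Their Jacobian is invertible, being a diagonal block of an invertible block triangular matrix.

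It follows that $X$ is an analytic function of $\varepsilon$ alone. It is supported on $V^*$ and satisfies $\sum_{i\in V^*}X_i^p=1$. If $|V^*|=1$, it is constant. Otherwise $0<x_i^*<1$ on $V^*$, and its derivative $\mathbf v$ with respect to $p$ at $p=d$ satisfies
$$d\sum_{i\in V^*}(x_i^*)^mv_i=-\sum_{i\in V^*}(x_i^*)^d\log x_i^*>0 .$$
This proves points 1 and 2.

Let $\nu>0$ and take $i\in S$. We have $\lambda(p)=T_i(\mathbf x(p))/x_i(p)^{p-1}$, and the right side is a smooth function of $(\mathbf x,p)$ near $(\mathbf x^*,d)$. So
$$|\lambda(p)-\rho(\mathbf T)|=O(\|\mathbf x(p)-\mathbf x^*\|+\varepsilon).$$
Since $\varepsilon=o(\delta)$, point 3 of Theorem 2 shows that $\|\mathbf x(p)-\mathbf x^*\|$ is at least a positive multiple of $\delta$. In particular, $X$ is not constant.

Write $X-\mathbf x^*=\sum X_{jk}s^j\tau^k$, and let $(j,k)$ be the lexicographically least pair with $X_{jk}\ne0$. As $s=\delta^{1/N}$ is smaller than every power of $\tau$,
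$$\mathbf x(p)-\mathbf x^*=\delta^{j/N}\tau^k(X_{jk}+o(1)).$$
The lower bound forces either $j<N$ or $(j,k)=(N,0)$. This proves point 3, with $\beta=j/N$. ∎

### 4.1 Two examples

**Logarithmic convergence.** Let $d=n=3$ and
$$T(\mathbf x)=(x_1^2+x_1x_3,\ \ x_2^2+2x_2x_3,\ \ x_3^2).$$
With $\eta=p-3$, we have $y_3=1$ and $y_j^\eta=1+j/y_j$ for $j=1,2$. Thus $\eta\,y_j\log y_j=j+O(1/y_j)$, and
$$\frac{x_2(p)}{x_1(p)}=\frac{2\,W(1/\eta)}{W(2/\eta)}+O(\delta)=2-\frac{2\log2+o(1)}{\log(1/\eta)}.$$
The limit is proportional to $(1,2,0)$. The quotient of Lambert functions is about $1.87$ for $\eta=10^{-5}$, the value used in [4], and about $1.96$ for $\eta=10^{-16}$. The slow convergence is a drift along the family of $H$-eigenvectors $(x_1,x_2,0)$. It cannot be seen in the residual of the $H$-eigenvalue equation, which is $O(\delta)$.

**Exponentially small exponents.** For $n\ge3$, let
$$T_1=x_1^m,\qquad T_2=x_2^m+x_1^m,\qquad T_3=x_2^{m-1}x_1,\qquad T_{j+1}=x_2^{m-1}x_j\quad(3\le j<n).$$
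Here $\chi=0$, $\alpha_1=0$, $\alpha_2=1$, and $\alpha_j=1-m^{2-j}$ for $j\ge3$. The second coordinate vector is the only nonnegative $H$-eigenvector for $\rho(\mathbf T)=1$. By Theorem 2, the distance of $\mathbf x(p)$ from it is of exact order $\delta^{1/m^{n-1}}$. So the bound on $N$ in (5) is attained.

### 4.2 All the rates occur

**Theorem 4.** *For every $d\ge3$ and every $(\beta,k)\in\mathcal R$, there is a nonnegative tensor with $d$ modes and $T(\mathbf 1)>0$ for which $\|\mathbf x(p)-\mathbf x^*\|$ is of exact order $\delta^\beta\tau^k$.*

*Proof.* Multiplying each $T_i$ by $x_i$ raises $d$ by one and leaves $\mathbf y$ unchanged as a function of $p-d$. The argument below only uses the ratios of the entries of $\mathbf y$, so it suffices to take $d=3$.

We start with an index $o$ and $T_o=x_o^2$, so that $u_o=0$. For $(\beta,k)=(1,0)$, add one index with $T_1=x_1^2+x_1x_o$. Then $\alpha_1=2$ and $x_o(p)\asymp\delta$, as required. From now on let $\beta<1$, and put $q=\max(k,1)$.

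*Step 1.* For $\ell=0,\dots,q$, add an index $j_\ell$ with $T_{j_\ell}=x_{j_\ell}^2+e^\ell x_o^2$. Writing $u_{j_\ell}=t+w$, equation (1) becomes
$$\big(e^{\delta(1+\tau w)}-1\big)/\delta=e^{\ell-w}.$$
The left side increases with $w$ and the right side decreases, so $w$ stays bounded. Hence $u_{j_\ell}=t+\omega_\ell(\tau)+O(\delta)$, where $\omega_\ell$ is the analytic solution of
$$\omega_\ell+\log(1+\tau\omega_\ell)=\ell .$$
In particular $\omega_0=0$. By induction on $r\ge1$, the coefficient of $\tau^r$ in $\omega_\ell$ is a polynomial in $\ell$ with leading term $(-\ell)^r/r$. Consequently,
$$\Big|\sum_{\ell=0}^q(-1)^\ell\binom q\ell\big(\omega_\ell(\tau)-\omega_\ell(0)\big)\Big|\asymp\tau^q. \tag{10}$$

*Step 2.* We show how to form an average $\sum_j(n_j/D)u_j$ of existing entries, where the $n_j$ are nonnegative integers with sum $D$. Take a complete binary tree with $2^g\ge D$ leaves, $g\ge1$. Identify $n_j$ leaves with the index $j$, and the remaining leaves with the root $r$. Each inner node is a new index, whose polynomial is the product of the variables of its two children. Then
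$$(1+\varepsilon)^gu_r=2^{-g}\Big(\sum_jn_ju_j+(2^g-D)u_r\Big).$$
The entries $u_j$ are $O(t)$, so $u_r=\sum_j(n_j/D)u_j+O(\delta)$.

We build two such roots $r_+$ and $r_-$. Both give weight $\beta$ to $o$. They give weight $(1-\beta)2^{1-q}\binom q\ell$ to $j_\ell$, for even and for odd $\ell$ respectively. Then
$$u_{r_\pm}=(1-\beta)t+f_\pm(\tau)+O(\delta)$$
with $f_\pm$ analytic. By (10), the difference between $f_+(\tau)-f_+(0)$ and $f_-(\tau)-f_-(0)$ is of exact order $\tau^q$.

*Step 3.* Add indices $l_\pm$ with $T_{l_\pm}=x_{j_0}^2+c_\pm x_{r_\pm}^2$. Here $c_\pm=e^{-f_\pm(0)}$, except that $c_+$ is doubled when $k=0$. Then
$$u_{l_\pm}=t+\psi_\pm+O(\delta),\qquad\psi_\pm=\log\big(1+\delta^\beta c_\pm e^{f_\pm(\tau)}\big),$$
and $|\psi_+-\psi_-|\asymp\delta^\beta\tau^k$.

*Step 4.* Add two last indices $\pm$ with $T_\pm=x_\pm^2+x_\pm x_{l_\pm}$, and write $u_\pm=3t+w_\pm$. As in Step 1, the $w_\pm$ are bounded, and they satisfy
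$$w_\pm+2\log(3+\tau w_\pm)=\psi_\pm+O(\delta).$$
Since $\beta<1$, we have $\delta=o(\delta^\beta\tau^k)$, and therefore $|w_+-w_-|\asymp\delta^\beta\tau^k$.

Every other index satisfies $u_i\le t+O(1)$, so that $y_i/y_\pm=O(\delta)$. On the other hand, $y_+/y_-=e^{(w_+-w_-)/2}$. The limit thus has two equal nonzero entries, and the error is of exact order $\delta^\beta\tau^k$. ∎

## 5 Extrapolation in the parameter p

In the first example of Section 4.1, an accuracy $\eta$ requires $p-d$ to be exponentially small in $1/\eta$. The convergence of the series in Theorem 2 makes it possible to do much better, without knowing the blocks, $\chi$, $\alpha$ or $N$.

Formula (7) suggests polynomial extrapolation in the variable $\tau$. The obstacle is the dependence on $\delta^{1/N}=e^{-1/(N\tau)}$, which is not analytic at $\tau=0$. It is, however, bounded and analytic in a disc tangent to the imaginary axis at the origin. We therefore extrapolate twice: first to values of $\tau$ at which this term is negligible, and then to zero.

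> **Algorithm 1: Two-stage extrapolation**
>
> **Input:** $\varepsilon>0$ such that $t=W(1/\varepsilon)\ge11$.
>
> 1. Set $L=\varepsilon^{-1/2}$, $J=\lceil e^t\rceil$ and $M=\lceil L/\log L\rceil$.
> 2. Let $\tau_0,\dots,\tau_J$ be equally spaced from $1/t$ to $1/(t-1)$, and set $p_j=d+m\tau_je^{-1/\tau_j}$.
> 3. For each $j$, start from $\mathbf 1$ and perform $\lceil2\varepsilon^{-2}\rceil$ steps of the power method $\mathbf x\mapsto T(\mathbf x)^{1/(p_j-1)}$, normalizing in $\ell^{p_j}$. Call the result $\mathbf x_j$.
> 4. Let $\Pi_1$ be the polynomial of degree at most $J$ with $\Pi_1(\tau_j)=\mathbf x_j$ for all $j$.
> 5. Let $\theta_0,\dots,\theta_M$ be equally spaced from $1/L$ to $2/L$. Let $\Pi_2$ be the polynomial of degree at most $M$ that agrees with $\Pi_1$ at these points.
>
> **Output:** $\hat{\mathbf x}=\Pi_2(0)$.

The output is a linear combination of the $\mathbf x_j$, with weights that depend only on $\varepsilon$. All the exponents used satisfy $m\varepsilon\le p_j-d\le3m\varepsilon$.

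**Theorem 5.** *Let $\mathbf T\ge0$ with $T(\mathbf 1)>0$. In exact arithmetic, as $\varepsilon\to0$,*
$$\|\hat{\mathbf x}-\mathbf x^*\|=O\Big(\exp\Big(-\frac1{3N\sqrt\varepsilon}\Big)\Big).$$
*Algorithm 1 uses $O(\varepsilon^{-3})$ evaluations of $T$. Hence, for a fixed tensor, $O(\log^6(1/\eta))$ evaluations suffice to reach accuracy $\eta$.*

*Proof.* We use two standard facts on interpolation. First, for $k+1$ equally spaced nodes spanning $[b-\ell,b]\subset(0,\infty)$, the moduli of the Lagrange polynomials at any point of $[0,b]$ have sum at most
$$\sum_{j=0}^k\frac{b^k}{j!\,(k-j)!\,(\ell/k)^k}\le\Big(\frac{2eb}\ell\Big)^k. \tag{11}$$
Second, if $f$ is holomorphic on and inside a circle $\Gamma$ that encloses the nodes $z_j$ and the point $z$, then Hermite's formula [17, Ch. 11] expresses the interpolation error at $z$ as
$$\frac1{2\pi\mathrm i}\oint_\Gamma\frac{f(v)}{v-z}\prod_j\frac{z-z_j}{v-z_j}\,dv. \tag{12}$$

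Choose $r_0>0$ such that $X$ is holomorphic near the closed polydisc $|s|,|\tau|\le r_0$. Choose $0<r\le r_0/2$ with $e^{-1/(2Nr)}\le r_0$. On the disc $D=\{z:|z-r|<r\}$ we have $\operatorname{Re}(1/z)>1/(2r)$. Therefore
$$g(z)=X\big(e^{-1/(Nz)},z\big)$$
is bounded and holomorphic on $D$.

**The data.** In logarithmic variables and up to scaling, the power method iterates the contraction in (1), starting from $u=0$. Its initial error is $O(1/\varepsilon)$, and its ratio is at most $1/(1+\varepsilon)$. So $\mathbf x_j-\mathbf x(p_j)=O(e^{-1/\varepsilon})$. By (7), there is $c'>0$ such that $\mathbf x_j=g(\tau_j)+O(e^{-c'/\varepsilon})$, uniformly in $j$.

Let $\Pi_g$ interpolate $g$ at the $\tau_j$. For small $\varepsilon$ we have $\theta_l\le\tau_j\le r$ for all $l$ and $j$. By (11),
$$\Pi_1(\theta_l)-\Pi_g(\theta_l)=O\big((2et)^Je^{-c'/\varepsilon}\big)=O(e^{-L}),$$
because $J\log(2et)=o(te^t)=o(1/\varepsilon)$.

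**First stage.** Apply (12) on circles centered at $r$ whose radii increase to $r$. A real point $z\in(0,r]$ is at distance $z$ from $\partial D$. Hence
$$\|g(\theta_l)-\Pi_g(\theta_l)\|\le\sup_D\|g\|\cdot\frac r{\theta_l}\prod_{j=0}^J\Big(1-\frac{\theta_l}{\tau_j}\Big)=O\big(Le^{-(J+1)(t-1)/L}\big)=O(Le^{-L/2}),$$
where we used $L^2=te^t$. Moreover, $\theta_l\le2/L$ gives $g(\theta_l)=X(0,\theta_l)+O(e^{-L/(2N)})$. Altogether, uniformly in $l$,
$$\Pi_1(\theta_l)=X(0,\theta_l)+O\big(Le^{-L/(2N)}\big).$$

**Second stage.** By (11), these errors are amplified at the point $0$ by at most $(4e)^M=e^{o(L)}$. By (12) on the circle $|v|=r_0$, the interpolant of $X(0,\cdot)$ at the $\theta_l$ differs at $0$ from $X(0,0)=\mathbf x^*$ by
$$O\big((4/(r_0L))^{M+1}\big)=e^{-(1+o(1))L}.$$
Thus $\|\hat{\mathbf x}-\mathbf x^*\|\le e^{-L/(2N)+o(L)}$, which gives the stated bound.

The number of evaluations is $(J+1)\lceil2\varepsilon^{-2}\rceil=O(\varepsilon^{-3})$. Taking $\varepsilon$ to be a small multiple of $\log^{-2}(1/\eta)$ proves the last assertion. ∎

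**Remark 3.** Theorem 5 is an asymptotic statement. The bound (11) on the weights is very large, so an implementation would call for extended precision, and we make no claim about performance in floating point arithmetic. The constants cannot be uniform in $\mathbf T$. Indeed, the output of Algorithm 1 is continuous in the entries of $\mathbf T$, whereas $\mathbf x^*$ is not, as diagonal tensors with nearly equal entries show.

## 6 Conclusions

For a nonnegative tensor with $T(\mathbf 1)>0$, we described the Perron $\ell^p$-eigenvector near $p=d$ by a convergent two-variable series, up to an exponentially small remainder. The $H$-eigenvector selected in the limit is determined by the equations (3), (4) and $\xi=G(\xi)$.

Approximating it by $\mathbf x(p)$ has error $O(p-d)$ exactly when the index $\nu$ vanishes. This covers all symmetric tensors and all tensors with a positive $H$-eigenvector. When $\nu>0$, the rate is one of those in Theorem 3, each of which occurs for $d\ge3$. The slowest is $1/|\log(p-d)|$. In exact arithmetic, a single extrapolation scheme turns all of these rates into a stretched exponential one.
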